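# When Heterogeneity Yields Invariance: Sharp Thresholds and Rates for Multi-Environment Matrix Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Gu and Fang showed that SGD can recover the invariant part of a low-rank signal when each batch comes from a single environment. Their main theorem needs nearly diagonal spurious signals of very large variance and an invariant signal of condition number one, and it covers one stopping time. We find the exact threshold for this phenomenon. The spurious signals may be arbitrary bounded symmetric matrices on the spurious subspace, and the condition number is arbitrary. If certain Lyapunov exponents, one for each eigenvalue of the invariant signal, are negative, then SGD reaches the invariant solution in logarithmic time and stays there for polynomial time. If one of them is positive, this guarantee fails. Early stopping has a second, weaker threshold, which we also determine. For Gaussian measurements and ranks of order $r$, we reduce the sufficient batch size from $\tilde O(dr^7)$ to $\tilde O(dr^2)$ and the error from $\tilde O(r^3\sqrt{d/m})$ to $O(r\sqrt{d/m})$. This error is optimal for the algorithm.

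## 1 Introduction

When data come from several environments, the best predictor on the pooled data uses every correlation that survives averaging, including those that change between environments. Xu, Gu and Fang [1] found that ordinary SGD can discard such correlations if it visits one environment per step. In their model, environment $e$ produces responses
$$y=\langle X,\,A^\star+V^\star\Sigma^{(e)}V^{\star\top}\rangle .$$
Here $A^\star\in\mathbb R^{d\times d}$ is an invariant signal of rank $r_1$, and the spurious coefficient $\Sigma^{(e)}\in\mathbb R^{r_2\times r_2}$ may have nonzero mean.

Their proof treats the spurious coordinates one at a time, so it needs the off-diagonal entries of $\Sigma^{(e)}$ to be tiny. They observe that recovery can fail without this restriction. They also leave open the case of an ill-conditioned $A^\star$ with heterogeneity of constant size. *Exactly which kinds of heterogeneity lead SGD to the invariant solution?*

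Let $\eta$ be the step size and let $\Sigma_0,\Sigma_1,\dots$ be the coefficients met during training. Define
$$\gamma(\rho)=\lim_{n\to\infty}\frac1n\log\big\|(I+\eta\Sigma_{n-1}-\eta\rho I)\cdots(I+\eta\Sigma_0-\eta\rho I)\big\| . \tag{1}$$
By the Furstenberg–Kesten theorem [12], the limit exists almost surely and is a constant in $[-\infty,\infty)$. Our answer rests on the following observation.

> *Near the invariant solution, the coupling between the spurious space and an eigenvector of $A^\star$ with eigenvalue $\rho$ grows at rate $\gamma(\rho)$. These rates also govern the whole run from a small initialization, because each eigenvalue spends only a bounded time in transit.*

**Theorem 1 (Main result, informal).** *Let the measurement error, the overlap of the two signal spaces and the initialization be polynomially small in $d$, and let the step size satisfy mild upper bounds.*

1. *If $\gamma(\rho)<0$ at every eigenvalue $\rho$ of $A^\star$, zero included, then the error is $o_{\mathbb P}(1)$ after $O(\log d)$ steps and remains so for $d^{\Omega(1)}$ steps.*
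2. *If $\gamma(\rho)>0$ at one eigenvalue, this guarantee is false.*
3. *If the exponents at the nonzero eigenvalues are negative, early stopping raises the threshold for $\gamma(0)$ from $0$ to exactly $\log(1+\eta\lambda)$, where $\lambda$ is the smallest nonzero eigenvalue.*

The bounds also improve under the assumptions of [1]. In the table, $r=r_1+r_2$ and $m$ is the batch size. The last two rows assume an overlap as small as that of random subspaces. Section 3.3 gives the details.

| | Theorem 2 of [1] | This paper |
|---|---|---|
| Admissible RIP constant $\delta$ | $r^{-1/2}r_2^{-5/2}\log^{-3/2}d$ | $r^{-1/2}r_2^{-5/3}\log^{-11/3}d$ |
| Error under RIP | $\delta\sqrt r\,r_2^2\log^{7/2}d$ | $\delta\sqrt r\,r_2^{10/9}$ |
| Gaussian batch size | $dr^2r_2^5\log^3d$ | $dr_1r\log^4d$ |
| Gaussian error | $rr_2^2\sqrt{d/m}\,\log^{7/2}d$ | $\sqrt{dr_1r/m}$ |

**Notations.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $|B|$ for the entrywise absolute value. In a matrix identity, $O(y)$ is a matrix of Frobenius norm at most $Cy$. Positive constants $C,c$ may change from line to line. Their dependence is specified in Section 3.3.

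## 2 Related Works

**Implicit Regularization.** For one environment, recovery from a small initialization was proved by Li, Ma and Zhang [2] and by Stöger and Soltanolkotabi [3]. Wind [4] allows general perturbations and obtains better sample sizes from fresh Gaussian batches. We use the moving signal subspace of [2] and the perturbative viewpoint of [4]. Those results need perturbations smaller than the signal, whereas our spurious signals may be much larger than it. Label noise has a regularizing effect in diagonal networks [5] and in matrix sensing [6]. In both cases the target minimizes the population loss, which $A^\star$ does not.

**Stochastic Stability.** Ziyin, Li, Galanti and Ueda [7] showed that the sign of a Lyapunov exponent decides whether *linearized* SGD is attracted to a saddle point. Chen, Kunin, Yamamura and Ganguli [8] study a related collapse onto invariant sets. The local criterion is therefore known. We prove that it governs the nonlinear algorithm along its entire trajectory, with imperfect measurements and in high dimension.

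**Invariance Learning.** Most methods impose invariance through tests or penalties [9, 10, 11]. The closest work is [1], and we know of no later improvement of its main theorem. We take from it the model, the algorithm and the use of moments of order below one, an idea that it credits to [5].

## 3 Main Results

### 3.1 Problem Formulation

**Data Generating Process.** The environments $e_0,e_1,\dots$ are i.i.d. At step $t$ we see symmetric matrices $X_{t,1},\dots,X_{t,m}$ and responses $y_{t,i}=\langle X_{t,i},A^\star+A^{(e_t)}\rangle$.

**Algorithm.** We study HeteroSGD from [1] without modification:
$$U_0=\alpha I_d,\qquad U_{t+1}=U_t-\frac\eta m\sum_{i=1}^m\big(\langle X_{t,i},U_tU_t^\top\rangle-y_{t,i}\big)X_{t,i}U_t .$$
Write $\mathrm{err}_t=\|U_tU_t^\top-A^\star\|_F$. The measurement error is the operator
$$\mathcal E_t(Z)=\frac1m\sum_i\langle X_{t,i},Z\rangle X_{t,i}-Z$$
on symmetric matrices. Measurements are called *exact* if $\mathcal E_t=0$.

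### 3.2 Assumptions

**Assumption 1 (Signals).** We have $A^\star=U^\star\Lambda U^{\star\top}$ and $A^{(e)}=V^\star\Sigma^{(e)}V^{\star\top}$, where:

- $U^\star\in\mathbb R^{d\times r_1}$ and $V^\star\in\mathbb R^{d\times r_2}$ have orthonormal columns, and $\|U^{\star\top}V^\star\|\le\epsilon\le1/2$;
- $\Lambda=\mathrm{diag}(\lambda_1\ge\dots\ge\lambda_{r_1})$, with $\lambda:=\lambda_{r_1}>0$;
- $\Sigma^{(e)}$ is symmetric and $\|\Sigma^{(e)}\|\le M$.

Also, $\eta\lambda_1\le1/4$ and $0<\alpha\le\frac12\min\{1,\sqrt\lambda\}$.

Put $\Sigma_t=\Sigma^{(e_t)}$, $B_t=I+\eta\Sigma_t$, $\ell_j=\log(1+\eta\lambda_j)$ and $\ell=\ell_{r_1}$.

**Assumption 2 (Stability at level $\omega$).** For some $\omega\in[0,\ell)$, we have $\gamma(0)<\omega$ and $\gamma(\lambda_j)<0$ for all $j$.

**Assumption 3 (RIP).** For every $t$ and every symmetric $Z$ of rank at most $4r$, we have $|\langle\mathcal E_t(Z),Z\rangle|\le\delta\|Z\|_F^2$.

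Under Assumption 3 the measurements may depend on the environments and on the past.

To quantify Assumption 2, consider gradient descent on the invariant signal alone:
$$x_{j,0}=\alpha,\qquad x_{j,t+1}=g_{j,t}x_{j,t},\qquad g_{j,t}=1+\eta(\lambda_j-x_{j,t}^2).$$
Let $\bar R_t=\mathrm{diag}(x_{j,t})$ and $\bar G_t=\mathrm{diag}(g_{j,t})$. On $\mathbb R^{r_2\times r_1}$ with the Frobenius norm, define the linear maps
$$\mathcal T_t^H(K)=K+\eta(\Sigma_tK-K\Lambda)H^{-1}.$$
Given $\theta\in(0,1/2]$, set $\phi_{t,t}=1$ and, for $s<t$,
$$\phi_{s,t}=\max\Big\{e^{-\omega(t-s)}\|B_{t-1}\cdots B_s\|,\ \sup_{\|H_u-\bar G_u\|\le\theta}\big\|\mathcal T_{t-1}^{H_{t-1}}\circ\dots\circ\mathcal T_s^{H_s}\big\|\Big\}.$$
We call $p\in(0,1]$, $L\ge r_2$, $\nu>0$ and $\theta$ *stability parameters* if
$$\mathbb E\,\phi_{s,t}^p\le Le^{-\nu(t-s)}\qquad\text{for all }s\le t\text{ and all admissible }\alpha. \tag{2}$$

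**Proposition 1.** *Let Assumption 1 hold.*

*(a) Under Assumption 2, stability parameters exist. They depend only on $\eta$, $\omega$, the law of $\Sigma_0$ and the set $\{\lambda_j\}$.*

*(b) Suppose that $\eta(M+\lambda_1)\le1$ and that, for some $p\in(0,1]$ and $\nu>0$,*
$$\max_k\sum_i\mathbb E|(B_0)_{ik}|^p\le e^{-2\nu}.$$
*Then Assumption 2 holds with $\omega=0$, and (2) holds with $L=r_2$ and $\theta=\theta(p,\nu)$.*

*(c) Suppose that $\lambda_1\le1$ and that the heterogeneity and step-size conditions of [1] hold. That is, for all $i$ and $e$, and some $c_o\le1$,*
$$|\Sigma^{(e)}_{ii}|<M_1,\quad \frac{\mathrm{Var}\,\Sigma^{(e)}_{ii}}{1+|\mathbb E\Sigma^{(e)}_{ii}|}>M_2,\quad \sum_{k\ne i}|\Sigma^{(e)}_{ik}|\le\frac{c_o}{r_2^2M_2^{3/2}},\quad \frac{24}{M_2}<\eta<\frac1{64M_1}.$$
*Then (b) applies with $M=M_1+1$, $p=9/10$ and $\nu=\eta/4$.*

### 3.3 Convergence Analysis

In Theorems 2 and 3 and their proofs, constants depend only on $\eta,\lambda_1,\lambda,M,\omega,p,\nu,\theta$. For a horizon $T\ge1$, define the learning time and the effective initialization by
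$$T_\alpha=\frac{\log(1/\alpha)}{\ell},\qquad \bar\alpha=\alpha e^{\omega T}+\alpha^{(\ell-\omega)/\ell_1}.$$
If $\omega=0$, then $\bar\alpha\le2\alpha^{1/\kappa}$, where $\kappa=\lambda_1/\lambda$.

**Theorem 2 (Main Theorem).** *Let Assumptions 1–3 hold, with stability parameters $p,L,\nu,\theta$. Let $\beta\in(0,1)$ and $\Gamma=(LT/\beta)^{1/p}$. Suppose that*
$$\zeta:=\sqrt r\,(\delta+\epsilon)+\Gamma\sqrt d\,\bar\alpha\le c\,T^{-2}\Gamma^{-3/2}.$$
*Then for each $t\le T$, with probability at least $1-\beta$,*
$$\mathrm{err}_t\le C\sqrt{r_1}\,e^{-\eta\lambda(t-T_\alpha)}+C(L/\beta)^{1/p}\zeta . \tag{3}$$
*With $\Gamma$ in place of $(L/\beta)^{1/p}$, the bound holds simultaneously for all $t\le T$ with probability at least $1-\beta$.*

**Lasting recovery.** Fix $\eta$, $\Lambda$ and the law of $\Sigma_0$, and let $\omega=0$. Suppose that $\delta,\epsilon\le d^{-a}$ for some $a>0$, and take $\alpha=d^{-\kappa(a+1/2)}$. We can then choose $T=1/\beta$ to be a small positive power of $d$. This gives $\max_{2T_\alpha\le t\le T}\mathrm{err}_t\le d^{-\Omega(1)}$ with probability $1-d^{-\Omega(1)}$.

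**Early stopping.** If $\omega>0$, choose $a>0$ with $(1+a)\omega<\ell$ and stop at $T=\lceil(1+a)T_\alpha\rceil$. Both $\bar\alpha$ and the first term of (3) are then bounded by positive powers of $\alpha$, up to constants. Recovery at time $T$ follows.

**Comparison with [1].** In addition to the conditions of Proposition 1(c), the main theorem of [1] assumes that $M_1,M_2$ are of constant size and that
$$\Lambda=I,\quad r_1,r_2\gtrsim\log^4d,\quad d\ge r^C,\quad \alpha\in(d^{-4},d^{-2}),\quad \epsilon<\delta/2,\quad \sqrt r\,\delta\lesssim r_2^{-5/2}\log^{-3/2}d .$$
Take $T=\lceil2T_\alpha\rceil$ and $\beta=0.01$. Then $\Gamma\asymp(r_2\log d)^{10/9}$, and our condition becomes $\sqrt r\,\delta\le c\,r_2^{-5/3}\log^{-11/3}d$. For large $d$ this follows from theirs, because $r_2^{5/6}\gtrsim\log^{10/3}d$. We obtain
$$\mathrm{err}_T\le Cr_2^{10/9}\big(\sqrt r\,\delta+d^{-1}\big).$$
The term $d^{-1}$ comes from the initialization. It is negligible when $\delta^2r^{3/2}\ge d^{-1}$, which the proof in [1] also uses.

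Proposition 1(c) does not require $\Lambda=I$. Theorem 2 therefore also settles the case $\kappa>1$ with constant $M_1,M_2$, left open at the end of [1], for $\alpha=d^{-\Theta(\kappa)}$.

For fresh Gaussian batches, the factor $(L/\beta)^{1/p}$ disappears from the leading term.

**Theorem 3 (Gaussian Measurements).** *Let Assumption 1 hold. Let the $X_{t,i}$ be i.i.d. and independent of the environments, with independent $N(0,1)$ entries on the diagonal and $N(0,1/2)$ entries above it.*

*(a) Let Assumption 2 hold and put $\Gamma=(LT)^{1/p}$. Suppose that $d\ge rT\Gamma^4$ and*
$$\zeta:=\sqrt{dr_1r/m}+\Gamma^2\big(\sqrt r\,\epsilon+\sqrt d\,\bar\alpha\big)\le c\,T^{-2}.$$
*Then with probability at least $0.99$, for all $t\le T$,*
$$\mathrm{err}_t\le C\sqrt{r_1}\,e^{-\eta\lambda(t-T_\alpha)}+C\zeta .$$

*(b) Suppose that $d\ge2r$, $m\ge Cdr$ and $\epsilon\le c$. Then for every $t$, with probability at least $1-Ce^{-cd}$,*
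$$\mathrm{err}_t+\mathrm{err}_{t+1}\ge c\min\big\{1,\ \sqrt{dr_1/m}\,\|\Sigma_t\|_F\big\}.$$

In the setting of [1], random subspaces have $\epsilon\lesssim\sqrt{r/d}$, and the first term of $\zeta$ dominates for $m\le d^2/\mathrm{poly}(r)$. Moreover, $\|\Sigma_t\|_F\gtrsim\sqrt{r_2}$ with constant probability. So when $r_1=O(r_2)$, the two parts of Theorem 3 match up to a constant.

The next result shows that the thresholds in Assumption 2 cannot be moved.

**Theorem 4 (Negative Result).** *Let Assumption 1 hold with $\epsilon=0$ and $\eta M\le2/5$. There are $C,c>0$, depending only on $\eta$, $\Lambda$ and the law of $\Sigma_0$, with the following properties.*

*(a) If $\gamma(0)>0$ and the measurements are exact, then $\mathbb P(\mathrm{err}_t\le u)\le Cu^c$ for all $u>0$ and all $t\ge C\log(1/\alpha)$.*

*(b) If $\gamma(0)>\ell$ and the measurements are exact, the same bound holds for all $t\ge0$.*

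*(c) Suppose that $\gamma(\lambda_j)>0$ for some $j$. For every $\delta\in(0,1)$ and every $t_0$, there are deterministic measurements satisfying Assumption 3 such that, for all $k\ge C(t_0+\log(1/\delta))$,*
$$\mathbb P\Big(\max_{t_0\le t\le t_0+k}\mathrm{err}_t\le c\Big)\le Ce^{-ck}.$$

Parts (a) and (c) rule out lasting recovery. Part (b) rules out recovery at any deterministic stopping time.

## 4 Proof Sketch

We first replace $V^\star$ by a nearby frame $\tilde V$ orthogonal to $U^\star$. Work in an orthonormal basis that begins with $U^\star$ and $\tilde V$. The superscripts $\mathrm{inv}$, $\mathrm{sp}$ and $\mathrm{res}$ select the invariant, spurious and remaining rows. With $D_t=\mathrm{diag}(\Sigma_t,0)$ and $Z_t=A^\star+A^{(e_t)}-U_tU_t^\top$, the update is $U_{t+1}=G_tU_t$, where
$$G_t=I+\eta\big(\mathrm{diag}(\Lambda,D_t)-U_tU_t^\top+E_t\big),\qquad E_t=\mathcal E_t(Z_t)+A^{(e_t)}-\tilde V\Sigma_t\tilde V^\top .$$

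As in [2], we transport the invariant subspace by the matrices $G_t$. We represent it as the graph of a matrix $K_t\in\mathbb R^{(d-r_1)\times r_1}$. Set $K_0=0$ and, as long as $H_t$ is invertible,
$$J_t=\begin{pmatrix}I\\K_t\end{pmatrix},\qquad H_t=(G_tJ_t)^{\rm inv},\qquad J_{t+1}=G_tJ_tH_t^{-1}.$$
Let $J_t^\perp=(-K_t,\ I)$, and decompose
$$U_t=\begin{pmatrix}R_t\\Y_t\end{pmatrix}=J_tR_t+\hat N_t,\qquad \hat N_t=\begin{pmatrix}0\\N_t\end{pmatrix},\qquad N_t=J_t^\perp U_t .$$
Thus $R_t$ is the signal, $K_t$ is the tilt of its subspace, and $N_t$ is the remainder.

The identities $J_t^\perp G_tJ_t=(K_{t+1}-K_t)H_t$ and $J_{t+1}^\perp G_tJ_t=0$ give three exact recursions:
$$K_{t+1}=K_t+\eta(D_tK_t-K_t\Lambda)H_t^{-1}+\Xi_t,\qquad \Xi_t=\eta\big(J_t^\perp E_tJ_t-N_tU_t^\top J_t\big)H_t^{-1}, \tag{4}$$
$$N_{t+1}=(I+\eta D_t)N_t+\Psi_t,\qquad \Psi_t=\eta J_{t+1}^\perp E_t\hat N_t-\eta(Y_t-K_{t+1}R_t)Y_t^\top N_t, \tag{5}$$
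$$R_{t+1}=H_tR_t+\Delta_t,\qquad \Delta_t=\eta(E_t\hat N_t)^{\rm inv}-\eta R_tY_t^\top N_t . \tag{6}$$

The spurious rows of (4) and (5) are propagated by the two products in $\phi_{s,t}$. The environments therefore enter the proof only through
$$h_t=\sum_{s=0}^t\phi_{s,t},\qquad \bar h_t=\sum_{s=0}^t(1-\eta\lambda)^{t-s}h_s .$$
Every term of (5) contains $N_t$ as a factor, so the remainder stays on the scale $\alpha e^{\omega t}$.

The main difficulty is to keep $H_t$ near $\bar G_t$ while the singular values of $R_t$ have very different sizes. In Phase 1 we write $R_tR_t^\top=(I+F_t)\bar R_t^2(I+F_t)^\top$ with $F_t$ lower triangular. In these coordinates the linearized update never increases $\|F_t\|_F$, so errors accumulate only additively. In Phase 2, after time $T_\alpha+O(1)$, the matrix $R_tR_t^\top$ contracts to $\Lambda$.

## 5 Examples

**Example 1 (Two environments).** Take $r_1=r_2=1$, $\Lambda=1$ and $\Sigma^{(e)}=1\pm\tau$ with equal probabilities, where $0<\eta\tau<1$. This is the model simulated in [1]. Here
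$$\gamma(1)=\tfrac12\log(1-\eta^2\tau^2)<0,\qquad \gamma(0)=\tfrac12\log\big((1+\eta)^2-\eta^2\tau^2\big)<\ell .$$
With early stopping, every such $\tau$ permits recovery. The threshold for lasting recovery is $\tau^2=1+2/\eta$. At $\eta=0.05$ this is $\tau\approx6.4$, while the finite runs in [1] show a transition near $5$. The step-size interval in their theorem is empty unless $\tau>3072$.

**Example 2 (Non-commuting signals).** Let $\eta=0.05$, $\lambda_1\le1$ and $\Sigma^{(e)}=sI+W$. Here $s$ is uniform on $\{-9,11\}$, and $W$ is any independent centered symmetric matrix with $\|W\|\le5$. The mean spurious coefficient is $I$, and the off-diagonal part may be five times as large as $A^\star$. For scalar $a$ we have $\mathbb E(aI+\eta W)^2\preceq(a^2+\frac1{16})I$. Conditioning on the values of $s$ and applying Jensen's inequality gives, for all $\rho\in[0,1]$,
$$\gamma(\rho)\le\tfrac14\log\big[(1.55^2+\tfrac1{16})(0.55^2+\tfrac1{16})\big]<0 .$$
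Lasting recovery follows.

**Example 3 (Variance is not enough).** Let $r_2=2$ and $\Sigma^{(e)}=I+\tau W$, where $W$ is the reflection in a uniformly random line and $\eta(1+\tau)\le2/5$. For a unit vector $v$, the norm $\|B_0v\|$ has the law of $|1+\eta+\eta\tau e^{i\vartheta}|$ with $\vartheta$ uniform. Hence $\gamma(0)=\log(1+\eta)>0$, whatever the value of $\tau$. Lasting recovery fails even though each diagonal entry has variance $\tau^2/2$.

## 6 Conclusions

The signs of the exponents (1) on the spectrum of $A^\star$ decide whether HeteroSGD reaches and keeps the invariant solution. Several questions remain. We do not treat equality at the thresholds. Theorem 4 uses exact or specially chosen measurements, and its analogue for Gaussian batches is open. Our horizon is polynomial rather than infinite. We have not tracked how the constants depend on $\kappa$, $M$ and $\eta$, and the parameters in Proposition 1(a) are not explicit.

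## A Deferred Proofs in Theorem 2

### A.1 Restricted Isometry Properties

Let $V_\perp=(I-U^\star U^{\star\top})V^\star$ and $\tilde V=V_\perp(V_\perp^\top V_\perp)^{-1/2}$. The singular values of $V_\perp$ lie in $[\sqrt{1-\epsilon^2},1]$. Hence $\|\tilde V-V^\star\|\le2\epsilon$, and
$$\|A^{(e_t)}-\tilde V\Sigma_t\tilde V^\top\|_F\le4M\sqrt{r_2}\,\epsilon . \tag{7}$$

Call a time $t$ *regular* if $K_t$ is defined and
$$\|U_t\|\le2\sqrt{\lambda_1}+1,\qquad \|K_t\|_F\le1,\qquad \|N_t\|_F\le1 .$$
Define $\|E\|_{(r_1)}=\sup\{\|EO\|_F:O\in\mathbb R^{d\times r_1},\ \|O\|\le1\}$. For symmetric $E$, this norm dominates both $\|E\|$ and $\|E^{\rm inv}\|_F$.

**Lemma 1.** *At a regular time, $\|Z_t\|_F\le C\sqrt r$. Under Assumption 3, also $\|E_t\|_{(r_1)}\le C\sqrt r\,(\delta+\epsilon)$.*

*Proof.* The matrix $U_t-\hat N_t$ has rank at most $r_1$, so $\sum_{i>r_1}\sigma_i(U_t)^2\le1$. Therefore $Z_t=Z'-Z''$ with $Z',Z''$ symmetric, where $Z'$ has rank at most $2r_1+r_2$, $\|Z'\|_F\le C\sqrt r$ and $\|Z''\|_*\le1$. This proves the first claim.

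By polarization, $|\langle\mathcal E_t(Z),W\rangle|\le\delta\|Z\|_F\|W\|_F$ for symmetric $Z,W$ whose ranks sum to at most $4r$. Take for $W$ the symmetric part of $QO^\top$, where $Q,O\in\mathbb R^{d\times r_1}$, $\|Q\|_F\le1$ and $\|O\|\le1$. This gives $\|\mathcal E_t(Z)\|_{(r_1)}\le\delta\|Z\|_F$ whenever $Z$ has rank at most $2r_1+r_2$. Apply this to $Z'$ and to each rank-one term in the spectral decomposition of $Z''$, and add (7). ∎

### A.2 Auxiliary Sequences

**Lemma 2.** *Each $x_{j,t}$ increases in $t$ and stays below $\sqrt{\lambda_j}$. We have $x_{1,t}\ge\dots\ge x_{r_1,t}$ and $1\le g_{j,t}\le5/4$. Moreover, $\|\bar R_t^2-\Lambda\|\le Ce^{-c(t-T_\alpha)}$, and*
$$\sum_{t<T}\frac{\alpha e^{\omega t}}{x_{r_1,t}}\le C(1+T\bar\alpha),\qquad \max_{t\le T}\frac{\alpha e^{\omega t}x_{1,t}}{x_{r_1,t}}\le C\bar\alpha . \tag{8}$$

*Proof.* The map $x\mapsto x(1+\eta\lambda_j-\eta x^2)$ is increasing on $[0,\sqrt{\lambda_1}]$, is increasing in $\lambda_j$, and fixes $\sqrt{\lambda_j}$. This gives the claims in the first two sentences. Next,
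$$x_{j,t}=\alpha e^{\ell_jt}\prod_{s<t}\big(1-\eta e^{-\ell_j}x_{j,s}^2\big).$$
While $x_{j,s}^2\le\lambda_j/2$, the sequence grows by a factor of at least $1+\eta\lambda/2$ per step. The sum of its squares over that period is bounded, so the product is bounded below. Hence
$$c\min\{1,\alpha e^{\ell_jt}\}\le x_{j,t}\le C\min\{1,\alpha e^{\ell_jt}\}.$$
In particular $x_{j,t}\ge c$ for $t\ge T_\alpha$. Geometric convergence then follows from
$$\sqrt{\lambda_j}-x_{j,t+1}=\big(\sqrt{\lambda_j}-x_{j,t}\big)\big(1-\eta x_{j,t}(\sqrt{\lambda_j}+x_{j,t})\big). \tag{9}$$
Finally, $\alpha e^{\omega t}/x_{r_1,t}\le C(e^{-(\ell-\omega)t}+\alpha e^{\omega t})$ and $x_{1,t}\le C\min\{1,(\alpha e^{\ell_1t})^{(\ell-\omega)/\ell_1}\}$. These two bounds give (8). ∎

### A.3 Useful Lemmas

For a square matrix $F$, let $F_{\rm lo}$ be its lower triangular part including the diagonal, and let $F_{\rm up}=F-F_{\rm lo}$. For $\bar R=\mathrm{diag}(x_1\ge\dots\ge x_{r_1}>0)$, put
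$$\mathsf L_{\bar R}(F)=F_{\rm lo}+\bar R^2F_{\rm up}^\top\bar R^{-2}.$$
The map $W\mapsto\bar RW\bar R^{-1}$ does not increase the Frobenius norm of a lower triangular matrix. In particular $\|\mathsf L_{\bar R}(F)\|_F\le2\|F\|_F$.

**Lemma 3 (Triangular form).** *Let $R=(I+F)\bar RO+\Delta$, where $OO^\top=I$ and $\|\Delta\|_F\le\xi x_{r_1}$. If $f=\|F\|_F$ and $\xi$ are below an absolute constant, there is a lower triangular $\tilde F$ with*
$$RR^\top=(I+\tilde F)\bar R^2(I+\tilde F)^\top,\qquad \tilde F=\mathsf L_{\bar R}(F)+O(f^2+\xi).$$

*Proof.* The map $W\mapsto F-W_{\rm lo}W_{\rm up}$ is a contraction of the Frobenius ball of radius $2f$. Its fixed point satisfies $W=F+O(f^2)$ and $I+F=(I+W_{\rm lo})(I+W_{\rm up})$. Put $Q=\bar R^{-1}W_{\rm up}\bar R$, so that $\|Q\|_F\le2f$. Then
$$R=(I+W_{\rm lo})\,\bar R\,\big[(I+Q)O+\bar R^{-1}(I+W_{\rm lo})^{-1}\Delta\big].$$
The bracket times its transpose is $I+S$, with $S=Q+Q^\top+O(f^2+\xi)$.

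Let $\pi$ keep the strictly lower triangle of a matrix and half of its diagonal. The map $P\mapsto\pi(S-PP^\top)$ is a contraction of the ball of radius $2\|S\|_F$. Its fixed point is lower triangular and satisfies
$$I+S=(I+P)(I+P)^\top,\qquad P=Q^\top+O(f^2+\xi).$$
Set $I+\tilde F=(I+W_{\rm lo})(I+\bar RP\bar R^{-1})$. Since $P-Q^\top$ is lower triangular,
$$\bar RP\bar R^{-1}=\bar R^2W_{\rm up}^\top\bar R^{-2}+O(f^2+\xi).$$
Hence $\tilde F=\mathsf L_{\bar R}(W)+O(f^2+\xi)$, and the claim follows. ∎

**Lemma 4 (No expansion).** *For lower triangular $F$, let*
$$F^\circ=(\bar G_tF-\eta F\bar R_t^2-\eta\bar R_t^2F^\top)\bar G_t^{-1}.$$
*Then $\|\mathsf L_{\bar R_{t+1}}(F^\circ)\|_F\le\|F\|_F$.*

*Proof.* Drop the index $t$, and recall that $\bar R_{t+1}=\mathrm{diag}(g_jx_j)$. For $i\ge j$, the $(i,j)$ entry of $\mathsf L_{\bar R_{t+1}}(F^\circ)$ is
$$\Big(\frac{g_i-\eta x_j^2}{g_j}-\frac{\eta x_i^2g_i}{g_j^2}\Big)F_{ij}.$$
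We have $0\le g_i-\eta x_j^2=g_j-\eta(\lambda_j-\lambda_i)-\eta x_i^2\le g_j$, so the first fraction lies in $[0,1]$. The second lies in $[0,5/16]$. Their difference has absolute value at most $1$. ∎

### A.4 Analysis for Phase 1

This subsection and the next are deterministic. They serve both Theorem 2 and Theorem 3(a), through a parameter $\chi$ that measures how much of the noise reaches the spurious rows.

Let $\Gamma\ge1$, $\zeta>0$ and $\max\{\Gamma^{-2},\sqrt{r/d}\}\le\chi\le1$. Define
$$b=\sqrt\chi\,\Gamma\ge1,\qquad \|N\|_\chi=\max\{d^{-1/2}\|N\|_F,\ \chi\|N\|\}.$$
Note that $\|QN\|_\chi\le\|Q\|\,\|N\|_\chi$. Let $\Pi$ select the first $r$ rows. For a constant $C_0\ge1$, assume
$$T^2b^{3/2}\zeta\le c_0,\qquad b\sqrt d\,\bar\alpha\le\chi\zeta,\qquad \max_{t\le T}h_t\le C_0\Gamma . \tag{10}$$
Assume also that at every regular time $t<T$:

- **(E1)** $\|E_t\|_{(r_1)}\le C_0\zeta$;
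- **(E2)** $\|\Pi E_tJ_t\|_F\le C_0\chi\zeta$;
- **(E3)** $\|\Pi E_t\hat N_t\|_\chi\le C_0\sqrt\chi\,\zeta\|N_t\|_\chi$;
- **(E4)** $\|(E_t\hat N_t)^{\rm inv}\|_F\le C_0T\zeta\|N_t\|_\chi$.

**Theorem 5 (Phase 1).** *There are constants $C_1,C_2,C_3$ such that, if $c_0$ is small enough, every $t\le T$ is regular and satisfies:*

- **(I1)** $\|N_t\|_\chi\le C_1b\,\alpha e^{\omega t}$;
- **(I2)** $\|K_t^{\rm sp}\|_F\le C_2\chi\zeta h_t$ *and* $\|K_t^{\rm res}\|_F\le C_2\zeta$;
- **(I3)** $R_tR_t^\top=(I+F_t)\bar R_t^2(I+F_t)^\top$ *for a lower triangular $F_t$ with* $\|F_t\|_F\le C_3Tb\zeta$.

*Proof.* Set $C_1=2(C_0+1)$. We choose $C_2$, then $C_3$, and finally $c_0$. Unnamed constants never depend on $C_3$ or $c_0$. At $t=0$ the claims hold with $F_0=0$. Suppose that (I1)–(I3) hold at all times $s\le t$, where $t<T$.

**Consequences of the hypothesis.** By (I1) and (10), $\|N_s\|_F\le C_1\chi\zeta$. By (I3), $\|R_s\|\le2x_{1,s}$. Since $Y_s=K_sR_s+N_s$ and $\chi\Gamma\le b$,
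$$\|K_s\|_F+\|Y_s\|_F\le C\zeta(1+\chi h_s)\le Cb\zeta,\qquad \|K_s^{\rm sp}\|_F+\|Y_s^{\rm sp}\|_F\le C\chi\Gamma\zeta . \tag{11}$$
So (I1)–(I3) imply that $s$ is regular, and (E1)–(E4) apply. Furthermore,
$$\begin{aligned}H_s&=I+\eta(\Lambda-R_sR_s^\top)-\eta R_sY_s^\top K_s+\eta(E_sJ_s)^{\rm inv}\\&=\bar G_s-\eta(R_sR_s^\top-\bar R_s^2)+O(\zeta+b^2\zeta^2).\end{aligned} \tag{12}$$
Thus $\|H_s-\bar G_s\|\le C(1+C_3)c_0$. We also have $\bar G_s\succeq I$ and $\|I-\eta\Lambda\bar G_s^{-1}\|\le1-\frac45\eta\lambda$. For small $c_0$ it follows that
$$\|H_s-\bar G_s\|\le\theta,\qquad \|H_s^{-1}\|\le2,\qquad \|I-\eta\Lambda H_s^{-1}\|\le1-\eta\lambda/2 .$$
In particular, $K_{t+1}$ is defined.

**Bounds of $K_{t+1}$.** The spurious rows of $J_s^\perp$ are $(-K_s^{\rm sp},\ I)\,\Pi$. By (E1), (E2) and regularity,
$$\|\Xi_s\|_F\le C'\zeta,\qquad \|\Xi_s^{\rm sp}\|_F\le C'\chi\zeta,$$
where $C'$ depends on $C_0,C_1$ but not on $C_2$. Equation (4) splits as
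$$K^{\rm sp}_{s+1}=\mathcal T_s^{H_s}(K_s^{\rm sp})+\Xi_s^{\rm sp},\qquad K_{s+1}^{\rm res}=K_s^{\rm res}(I-\eta\Lambda H_s^{-1})+\Xi_s^{\rm res}.$$
Unrolling these recursions gives
$$\|K_{t+1}^{\rm sp}\|_F\le C'\chi\zeta\sum_{s\le t}\phi_{s+1,t+1}\le C'\chi\zeta h_{t+1},\qquad \|K_{t+1}^{\rm res}\|_F\le\frac{2C'\zeta}{\eta\lambda}.$$
This proves (I2) at $t+1$ with $C_2=2C'/(\eta\lambda)$. The bounds on $K$ in (11) now hold at $t+1$ too.

**Bounds of $N_{t+1}$.** By (5), (11), (E1) and (E3),
$$\|\Psi_s\|_\chi\le C(\zeta+b^2\zeta^2)\|N_s\|_\chi,\qquad \|\Psi_s^{\rm sp}\|_\chi\le C\big(\sqrt\chi\,\zeta+\chi\Gamma b\zeta^2\big)\|N_s\|_\chi .$$
Initially $\|N_0^{\rm sp}\|_\chi\le\chi\alpha$ and $\|N_0^{\rm res}\|_\chi\le\alpha$. Unroll (5), using (I1), $h_{t+1}\le C_0\Gamma$ and $\chi\Gamma^2=b^2$:
$$e^{-\omega(t+1)}\|N_{t+1}^{\rm sp}\|_\chi\le C_0b\alpha+C(b\zeta+b^3\zeta^2)\,C_1b\alpha,$$
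$$e^{-\omega(t+1)}\|N_{t+1}^{\rm res}\|_\chi\le\alpha+CT(\zeta+b^2\zeta^2)\,C_1b\alpha .$$
By (10), both coefficients of $C_1b\alpha$ are at most $1/4$ for small $c_0$. Adding the two bounds proves (I1) at $t+1$.

**Bounds of $R_{t+1}$.** By (I3), $R_s=(I+F_s)\bar R_sO_s$ with $O_sO_s^\top=I$. Equation (6) becomes
$$R_{s+1}=(I+F_s^+)\bar R_{s+1}O_s+\Delta_s,\qquad I+F_s^+=H_s(I+F_s)\bar G_s^{-1}.$$
Put $f_s=\|F_s\|_F$. Then $R_sR_s^\top-\bar R_s^2=F_s\bar R_s^2+\bar R_s^2F_s^\top+O(f_s^2)$. Substituting into (12) and using $b\zeta\le1$ gives
$$F_s^+=F_s^\circ+O(f_s^2+b\zeta),$$
with $F_s^\circ$ as in Lemma 4.

Let $\xi_s=\|\Delta_s\|_F/x_{r_1,s}$. By (E4), (I1) and (11),
$$\xi_s\le CTb\zeta\,\frac{\alpha e^{\omega s}}{x_{r_1,s}}+Cb\zeta\cdot b\sqrt d\,\frac{\alpha e^{\omega s}x_{1,s}}{x_{r_1,s}} .$$
By (8) and (10), $\sum_{s\le t}\xi_s\le CTb\zeta$. Since $x_{r_1,s+1}\ge x_{r_1,s}$, Lemma 3 applies with $\bar R=\bar R_{s+1}$. At each step we take $F_{s+1}$ to be the matrix it produces. Lemmas 3 and 4 give
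$$f_{s+1}\le f_s+C(f_s^2+b\zeta+\xi_s).$$
Summing over $s\le t$ yields
$$f_{t+1}\le C\big(1+C_3^2T^2b\zeta\big)Tb\zeta\le C(1+C_3^2c_0)\,Tb\zeta .$$
Take $C_3=2C$ and $c_0\le C_3^{-2}$. This proves (I3) at $t+1$ and completes the induction. ∎

### A.5 Analysis for Phase 2

**Theorem 6 (Phase 2).** *Under the hypotheses of Theorem 5, with $c_0$ small enough, every $t\le T$ satisfies*
$$\mathrm{err}_t\le C\sqrt{r_1}\,e^{-\eta\lambda(t-T_\alpha)}+C\zeta(1+\chi\bar h_t).$$

*Proof.* Let $\Theta_t=R_tR_t^\top-\Lambda$. The invariant rows of the update are
$$R_{t+1}=(I-\eta\Theta_t)R_t+\eta(E_tU_t)^{\rm inv}-\eta R_tY_t^\top Y_t .$$
By (E1) and (11),
$$\Theta_{t+1}=\Theta_t-\eta(\Theta_t\Lambda+\Lambda\Theta_t)+O(\|\Theta_t\|\,\|\Theta_t\|_F)+O\big(\zeta(1+\chi h_t)\big).$$
The linear part multiplies entry $(i,j)$ by $1-\eta(\lambda_i+\lambda_j)\in[1/2,\,1-2\eta\lambda]$. By Lemma 2 and (I3), $\|\Theta_t\|\le Ce^{-c(t-T_\alpha)}+CC_3c_0$. Hence there is an integer $T_0\le T_\alpha+C$ such that, for $T_0\le t<T$,
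$$\|\Theta_{t+1}\|_F\le(1-\eta\lambda)\|\Theta_t\|_F+C\zeta(1+\chi h_t).$$
For $t\le T_0$, use the bound $\|\Theta_t\|_F\le C\sqrt{r_1}$. For $t>T_0$, iterate the last display. In both cases the claim follows from $\mathrm{err}_t\le\|\Theta_t\|_F+C\|Y_t\|_F$ and (11). ∎

**Proof of Theorem 2.** Since $y\mapsto y^p$ is subadditive, (2) gives
$$\mathbb Eh_t^p\le CL,\qquad \mathbb E\bar h_t^p\le CL . \tag{13}$$
For large $C_0$, Markov's inequality and a union bound show that $\max_{t\le T}h_t\le C_0\Gamma$ with probability at least $1-\beta/2$.

Take $\chi=1$. Then $b=\Gamma$, and $\|\cdot\|_\chi$ is the operator norm. Condition (10) holds on the event above. Lemma 1 gives (E1), and (E2)–(E4) follow from it after enlarging $C_0$. So Theorem 6 applies.

On this event $\bar h_t\le C\Gamma$ for all $t\le T$, which gives the simultaneous bound. For a fixed $t$, (13) gives $\bar h_t\le C(L/\beta)^{1/p}$ outside a further event of probability $\beta/2$. This proves (3). ∎

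## B Deferred Proofs

### B.1 Proof of Proposition 1

**(a)** Let $\mu_n$ be the largest of $e^{-\omega n}\|B_{n-1}\cdots B_0\|$ and the norms
$$\|(B_{n-1}-\eta\lambda_jI)\cdots(B_0-\eta\lambda_jI)\|,\qquad j\le r_1 .$$
By Assumption 2, there is $\iota>0$ such that $n^{-1}\log(\mu_n+e^{-\iota n})\to-\iota$ almost surely. This sequence is uniformly bounded, so we can fix $n$ with $\mathbb E\log(\mu_n+e^{-\iota n})<0$. Differentiating the $p$-th moment at $p=0$, we can then fix $p\in(0,1]$ with
$$\vartheta:=\mathbb E(\mu_n+e^{-\iota n})^p<1 .$$

Call a block of $n$ consecutive times *good* if, for each $j$, either $g_{j,u}\ge1+\eta\lambda_j-\theta$ throughout the block or $g_{j,u}\le1+\theta$ throughout the block. On a good block, every admissible $H_u$ is within $2\theta$ of one diagonal matrix $H$ with $H_{jj}\in\{1+\eta\lambda_j,\,1\}$.

In these two cases, $\mathcal T_u^H$ multiplies column $j$ by $e^{-\ell_j}B_u$ or by $B_u-\eta\lambda_jI$, respectively. We have $\ell_j>\omega$ and $\|\mathcal T_u^{H_u}-\mathcal T_u^H\|\le C\theta$. For small $\theta$, therefore, $\phi$ over a good block is at most a copy of $\mu_n+e^{-\iota n}$. Fix such a $\theta$.

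The sequence $g_{j,u}$ decreases in $u$. While it lies strictly between the two ranges above, $\theta<\eta x_{j,u}^2\le1/4$ and $x_{j,u}$ grows by a factor of at least $1+\theta$ per step. This period has length bounded independently of $\alpha$. Equal eigenvalues give identical sequences. So if we cut $[s,t)$ into consecutive blocks of length $n$, the number of blocks that are incomplete or not good is bounded independently of $s,t,\alpha$.

The quantity $\phi$ is submultiplicative, bounded on each block, and independent over disjoint blocks. Thus $\mathbb E\phi_{s,t}^p\le C\vartheta^{(t-s)/n}$, which is (2).

**(b)** We have $(B_u)_{ii}\ge1-\eta M\ge\eta\lambda_1$. Therefore
$$\big\|I+\eta\big((\Sigma_u)_{ii}I-\Lambda\big)\bar G_u^{-1}\big\|=\max_j\frac{(B_u)_{ii}-\eta x_{j,u}^2}{g_{j,u}}\le(B_u)_{ii}.$$
If $\|H-\bar G_u\|\le\theta$, then $\|H^{-1}-\bar G_u^{-1}\|\le2\theta$. Put $\hat B_u=(1+2\theta)|B_u|+2\theta I$. It follows that the vector of row norms of $\mathcal T_u^H(K)$ is bounded entrywise by $\hat B_u$ times the vector of row norms of $K$. Also $|B_u-\eta\rho I|\le\hat B_u$ entrywise for $\rho\in[0,\lambda_1]$. Hence $\|\hat B_{t-1}\cdots\hat B_s\|$ bounds both $\phi_{s,t}$ and the norms of the corresponding products in (1).

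Choose $\theta$ so that $(1+2\theta)e^{-2\nu}+(2\theta)^p\le e^{-\nu}$. Then $\sum_i\mathbb E(\hat B_u)_{ik}^p\le e^{-\nu}$ for every $k$. Bound the norm of the product by the sum of its entries, and expand each entry as a sum over paths. Subadditivity and independence give
$$\mathbb E\|\hat B_{t-1}\cdots\hat B_s\|^p\le r_2e^{-\nu(t-s)}.$$
This proves (2), and it shows that $\gamma(\rho)\le-\nu/p$ on $[0,\lambda_1]$.

**(c)** The hypotheses force $M_1^2>M_2>1536M_1$. So $\|\Sigma^{(e)}\|\le M_1+1$ and $\eta(M_1+2)\le1$. For $|y|\le1/64$, Taylor's theorem gives $(1+y)^{0.9}\le1+0.9y-0.044y^2$. With $\mu=\mathbb E(\Sigma_0)_{kk}$,
$$\mathbb E(B_0)_{kk}^{0.9}\le1+0.9\eta\mu-0.044\cdot24\,\eta(1+|\mu|)\le1-\eta .$$
By Hölder's inequality and $\eta^{-1}\le M_2$,
$$\sum_{i\ne k}|(B_0)_{ik}|^{0.9}\le r_2^{0.1}\big(\eta r_2^{-2}M_2^{-3/2}\big)^{0.9}\le\eta M_2^{-5/4}\le\eta/2 .$$
The total is at most $1-\eta/2\le e^{-\eta/2}$. ∎

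### B.2 Proof of Theorem 3

We use two facts about a fixed symmetric matrix $Z$. First, for symmetric $W$,
$$\mathrm{Var}\big(\langle X_{t,i},Z\rangle\langle X_{t,i},W\rangle\big)=\|Z\|_F^2\|W\|_F^2+\langle Z,W\rangle^2 .$$
Summing over entries shows that, for fixed matrices $P,Q$,
$$\mathbb E\|P\,\mathcal E_t(Z)\,Q\|_F^2\le\frac2m\|P\|_F^2\|Z\|_F^2\|Q\|_F^2 . \tag{14}$$
Second, for a unit vector $v$, the variable $\langle X_{t,i},Z\rangle\,v^\top X_{t,i}v$ has sub-exponential norm at most $C\|Z\|_F$. Bernstein's inequality and a $1/4$-net of size $9^d$ [15] give, for $m\ge d$,
$$\|\mathcal E_t(Z)\|\le C\sqrt{d/m}\,\|Z\|_F\quad\text{with probability at least }1-2e^{-8d}. \tag{15}$$

**(a)** Take $\chi=\Gamma^{-2}$, so that $b=1$. The hypothesis on $d$ gives $r/d\le\chi^2/T$. Since $\Gamma\ge r_2T$, we also have $\chi r/r_1\le2/T$. By (13), condition (10) holds with probability at least $0.997$ for large $C_0$. It remains to check (E1)–(E4).

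By (7), the overlap part of $E_t$ has Frobenius norm at most $C\chi\zeta$. It therefore satisfies all four conditions. For (E4), use $\chi\|N_t\|\le\|N_t\|_\chi$.

For the part $\mathcal E_t(Z_t)$, condition on the past and on $e_t$, and suppose that $t$ is regular. Lemma 1 gives $\|Z_t\|_F^2\le Cr$. Condition (E1) follows from (15) and $\|\cdot\|_{(r_1)}\le\sqrt{r_1}\,\|\cdot\|$.

We have $\|J_t\|_F^2\le2r_1$ and $\|N_t\|_F^2\le d\|N_t\|_\chi^2$. Since $\chi\ge d^{-1/2}$, we also have $\|\cdot\|_\chi\le\chi\|\cdot\|_F$. So (14) gives the conditional bounds
$$\mathbb E\|\Pi\mathcal E_t(Z_t)J_t\|_F^2\le C\frac{r^2r_1}{m}\le\frac{C\chi^2\zeta^2}{T},$$
$$\mathbb E\|\Pi\mathcal E_t(Z_t)\hat N_t\|_\chi^2\le C\chi^2\frac{r^2d}{m}\|N_t\|_\chi^2\le\frac{C\chi\zeta^2}{T}\|N_t\|_\chi^2,$$
$$\mathbb E\|(\mathcal E_t(Z_t)\hat N_t)^{\rm inv}\|_F^2\le C\frac{r_1rd}{m}\|N_t\|_\chi^2\le C\zeta^2\|N_t\|_\chi^2 .$$
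By Markov's inequality, the probability that $t$ is regular and one of (E1)–(E4) fails is at most $C/(C_0^2T)+2e^{-8d}$. Since $T\le d$, the sum over $t<T$ is below $0.007$ for large $C_0$. Theorem 6 now applies, and $\chi\bar h_t\le C\chi\Gamma\le C$.

**(b)** Condition on the past and on $e_t$. Write $S=A^{(e_t)}$ and $Q=U_tU_t^\top-A^\star$. We may assume that $\|Q\|_F$ is below a small constant, since otherwise the claim holds. We have
$$G_t=I+\eta\big(S-Q+\mathcal E_t(S)-\mathcal E_t(Q)\big).$$
Index the invariant block by $1$ and the remaining block, orthogonal to both signal spaces, by $3$. Then $\|S_{11}\|\le M\epsilon^2$ and $S_{31}=0$. Applying (15) to $S$ and to $Q$ gives
$$\|G_t\|\le C,\qquad \sigma_{\min}\big((G_t)_{11}\big)\ge\tfrac12,\qquad \|\mathcal E_t(Q)_{31}\|_F\le C\|Q\|_F .$$
The $(3,1)$ block of $U_{t+1}U_{t+1}^\top-A^\star$ is $(G_t)_{31}\Lambda(G_t)_{11}+(G_tQG_t)_{31}$. Therefore
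$$\mathrm{err}_{t+1}\ge\tfrac12\eta\lambda\,\|\mathcal E_t(S)_{31}\|_F-C\,\mathrm{err}_t .$$
Since $S_{31}=0$, the variables $\langle X_{t,i},S\rangle$ are independent of the blocks $(X_{t,i})_{31}$. Hence $\|\mathcal E_t(S)_{31}\|_F^2$ has the law of $\|\Sigma_t\|_F^2\,\xi\xi'/(2m^2)$, where $\xi$ and $\xi'$ are independent chi-squared variables with $m$ and $(d-r)r_1$ degrees of freedom. Both exceed half their means with probability at least $1-2e^{-cd}$. The claim follows. ∎

### B.3 The Failure of HeteroSGD Above the Thresholds

We use the following law of large numbers [13, 14]. *Consider i.i.d. matrices whose law has compact support in $GL(\mathcal V)$. Suppose that the support leaves no proper nonzero subspace of $\mathcal V$ invariant. If $\Phi_n$ is the product of the first $n$ matrices, then $n^{-1}\mathbb E\log\|\Phi_nv\|$ converges to the top Lyapunov exponent, uniformly over unit vectors $v\in\mathcal V$.*

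**Lemma 5.** *Let $\eta M\le2/5$, $\rho\in[0,\lambda_1]$ and $\gamma(\rho)>\gamma'>0$. There exist a nonzero subspace $\mathcal V\subseteq\mathbb R^{r_2}$, almost surely invariant under $\Sigma_0$, an integer $n$, and $q,\theta'>0$ with the following property. For every unit $v\in\mathcal V$,*
$$\mathbb E\sup\|W_{n-1}\cdots W_0v\|^{-q}\le e^{-q\gamma'n},$$
*where the supremum is over operators $W_u$ on $\mathcal V$ within distance $\theta'$ of $(B_u-\eta\rho I)|_{\mathcal V}$.*

*Proof.* The matrices $\Sigma^{(e)}$ are symmetric, so $\mathbb R^{r_2}$ is an orthogonal sum of minimal subspaces invariant under the support of their law. On one of these, $\mathcal V$, the top exponent equals $\gamma(\rho)$.

The eigenvalues of $B_u-\eta\rho I$ lie in $[1/3,2]$, so the cited result applies. Let $\Phi_n$ be the product of the first $n$ of these matrices. Choose $n$ such that $\mathbb E\log(\|\Phi_nv\|/2)\ge\gamma'n+1$ for all unit $v\in\mathcal V$.

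These logarithms are uniformly bounded. The inequality $e^{-y}\le1-y+y^2$ for $|y|\le1$ therefore gives a $q>0$, independent of $v$, with $\mathbb E(\|\Phi_nv\|/2)^{-q}\le e^{-q\gamma'n}$. Finally, $\|\Phi_nv\|\ge3^{-n}$. So for small $\theta'$ we always have $\|W_{n-1}\cdots W_0v\|\ge\|\Phi_nv\|/2$. ∎

Below we identify $\mathcal V$ with its image under $V^\star$ and restrict $B_t$ to it.

**Proof of Theorem 4(a) and (b).** Apply Lemma 5 with $\rho=0$. With exact measurements and $\epsilon=0$, the matrix $U_t$ is block diagonal. Its invariant block is $\bar R_t$, and its block on $\mathcal V$ satisfies
$$Q_0=\alpha I,\qquad Q_{t+1}=(B_t-\eta Q_tQ_t^\top)Q_t .$$
We have $\eta\|Q_t\|^2\le1/2$ for all $t$. Indeed, this holds at $t=0$, and inductively
$$\sqrt\eta\,\|Q_{t+1}\|\le\max_{0\le y\le1}y(1-y^2)+\frac{2}{5\sqrt2}<\frac1{\sqrt2}.$$
Hence the eigenvalues of $B_t-\eta Q_tQ_t^\top$ lie in $[1/10,2]$.

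Choose $c_1>0$ with $\eta4^nc_1^2\le\theta'$. If $\|Q_t\|\le c_1$, the next $n$ factors are within $\theta'$ of the matrices $B_u$, and we apply Lemma 5 to a top left singular vector of $Q_t$. Otherwise $\|Q_{t+n}\|\ge10^{-n}c_1$. Together these give
$$\mathbb E\|Q_{t+n}\|^{-q}\le e^{-q\gamma'n}\,\mathbb E\|Q_t\|^{-q}+C .$$
Iterating yields $\mathbb E\|Q_t\|^{-q}\le C+C(\alpha e^{\gamma't})^{-q}$. Since $\mathrm{err}_t\ge\|Q_t\|^2$, Markov's inequality gives
$$\mathbb P(\mathrm{err}_t\le u)\le Cu^{q/2}\big(1+(\alpha e^{\gamma't})^{-q}\big). \tag{16}$$

For (a), take $\gamma'=\gamma(0)/2$. For (b), take $\gamma'=\ell$. If $\alpha^2e^{2\ell t}\ge\lambda/2$, then (16) gives the claim. Otherwise $\mathrm{err}_t\ge\lambda-x_{r_1,t}^2\ge\lambda/2$ deterministically, and the claim holds after enlarging $C$. ∎

**Proof of Theorem 4(c).** Apply Lemma 5 with $\rho=\lambda_j$ and $\gamma'=\gamma(\lambda_j)/2$. Let $u_j$ be the $j$-th column of $U^\star$ and let $v\in\mathcal V$ be a unit vector. Put $W_1=u_ju_j^\top$ and $W_2=(u_jv^\top+vu_j^\top)/\sqrt2$. Use exact measurements at every time except $t_0$, where
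$$\mathcal E_{t_0}(Z)=\delta\big(\langle Z,W_1\rangle W_2+\langle Z,W_2\rangle W_1\big).$$
This operator is self-adjoint and has norm $\delta$, so Assumption 3 holds. Each $\mathcal E_t$ is realized with $m=d(d+1)/2$ by applying $\sqrt m\,(\mathrm{Id}+\mathcal E_t)^{1/2}$ to an orthonormal basis of the symmetric matrices.

Every $G_t$ preserves $\mathbb Ru_j\oplus\mathcal V$. On this space write
$$U_tU_t^\top=\begin{pmatrix}a_t&z_t^\top\\z_t&P_t\end{pmatrix},\qquad g_t=1+\eta(\lambda_j-a_t),\qquad G_t'=B_t-\eta P_t .$$
Up to time $t_0$ we have $z_t=0$ and $a_t=x_{j,t}^2$. Direct multiplication gives
$$z_{t_0+1}=\tau\big(g_{t_0}a_{t_0}I+G'_{t_0}P_{t_0}\big)v,\qquad \tau=\frac{\eta\delta(\lambda_j-x_{j,t_0}^2)}{\sqrt2}.$$
The last factor in (9) is at least $1/2$, so $\tau\ge c\,\delta2^{-t_0}$. For $t>t_0$, direct multiplication gives
$$z_{t+1}=\big[g_t(G_t'-\eta a_tI)+\eta^2\|z_t\|^2I-\eta G_t'P_t\big]z_t .$$

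Choose $c_2\in(0,1]$ small enough for two implications to hold. First, $\mathrm{err}_{t_0}\le c_2$ implies $\|z_{t_0+1}\|\ge\tau\lambda_j/2$. Second, $\mathrm{err}_t\le c_2$ implies that the bracket is within $\theta'$ of $B_t-\eta\lambda_jI$.

Let $\Omega_i$ be the event that $\mathrm{err}_t\le c_2$ for all $t\in[t_0,\,t_0+1+in]$. Apply Lemma 5 conditionally to each of the $i$ blocks of length $n$:
$$\mathbb E\big[\|z_{t_0+1+in}\|^{-q}\,;\,\Omega_i\big]\le(\tau\lambda_j/2)^{-q}e^{-q\gamma'ni}.$$
On $\Omega_i$ we have $\|z_{t_0+1+in}\|\le1$. Therefore
$$\mathbb P(\Omega_i)\le C\,(2^{t_0}/\delta)^q\,e^{-q\gamma'ni}.$$
Taking $i=\lfloor(k-1)/n\rfloor$ completes the proof. ∎
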